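# A Short Proof of the Estimation Theorem for Multi-View and Tucker Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank structure lets a histogram use far more bins than the sample size would otherwise allow. Vandermeulen made this precise for multi-view and Tucker histograms: once the sample size dominates the number of parameters, up to logarithmic factors, some estimator in the model has $L^1$ error asymptotically at most three times the best possible. That proof builds finite covers of the models and calls on a selection theorem for finite sets of densities. We give a short, self-contained proof that needs neither. The estimator minimizes an exponential average over one random test function, and its analysis is a volume computation, Hoeffding's lemma, and one chain of inequalities. The argument treats both models at once and removes the logarithmic factors.

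## 1 Introduction

A histogram with $b$ bins along each of $d$ axes has $b^d$ weights, so the data needed to fit it grow exponentially with the dimension. If the features are independent, $d$ one-dimensional histograms suffice. Between these extremes lie the mixtures

$$q(x_1,\dots,x_d)=\sum_{S\in I}W_S\,f_{1,S_1}(x_1)\cdots f_{d,S_d}(x_d),\tag{1}$$

where $I\subseteq\{1,\dots,k\}^d$, $W$ is a probability vector indexed by $I$, and each $f_{j,i}$ is a histogram density on $[0,1)$ with $b$ equal bins. Taking $I$ to be the diagonal $\{(i,\dots,i)\}$ gives the class $\mathcal H^k_{d,b}$ of *multi-view histograms*. Taking $I=\{1,\dots,k\}^d$ gives the larger class $\widetilde{\mathcal H}^k_{d,b}$ of *Tucker histograms*.

Let $\mathcal R$ be either class, with $b$ and $k$ depending on the sample size $n$, and let $\mathcal D_d$ be the set of all densities on $[0,1)^d$. We seek an estimator $V_n\in\mathcal R$, computed from $X_1,\dots,X_n\overset{iid}{\sim}p$, such that

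$$\sup_{p\in\mathcal D_d}P\Big(\|V_n-p\|>3\min_{q\in\mathcal R}\|p-q\|+\varepsilon\Big)\to0\qquad\text{for every }\varepsilon>0,\tag{2}$$

where $\|\cdot\|$ is the $L^1$ norm. The main result of Vandermeulen [13, Theorems 2.1 and 2.2] is that, for fixed $d$ and $b,k\to\infty$, such an estimator exists provided that

$$\frac{n}{bk\log b+k\log k}\to\infty\ \ \text{(multi-view)},\qquad \frac{n}{bk\log b+k^d\log(k^d)}\to\infty\ \ \text{(Tucker)}.\tag{3}$$

In Section 2 we prove this from first principles, under the weaker conditions obtained by deleting the logarithms from (3). The whole proof consists of Lemmas 2.1 and 2.2 and Theorem 2.1. As a complement, we show that the weaker conditions are necessary when $d\ge2$ and $b\ge k$.

### 1.1 Previous Work

The proof in [13] bounds, in turn, the covering numbers of probability vectors, of their products, of mixtures, and of the two models. It then chooses an element of the cover with a selection theorem quoted from [2], which goes back to Yatracos [15] and to Devroye and Lugosi [8, Chapter 6]. Vandermeulen and Ledent [14] follow the same route and add finite-sample bounds. We know of no simpler proof in the literature. Recent selection algorithms [1] attain the factor 3 in less time, but they also start from a finite list of candidates.

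Spectral estimators have been developed for low-rank probability matrices [10, 6] and tensors [12]. They are computationally efficient, but their analyses assume a low-rank target, whereas $p$ in (2) is arbitrary.

Our argument borrows three ideas.

- Testing with the sign of a difference of two candidates, and the comparison that produces the factor 3, come from the minimum distance method [15, 8].
- Replacing a union bound by an exponential moment averaged over a prior is the basic device of PAC-Bayesian analysis [11, 5].
- Lemma 2.1 adapts the shrunken simplex argument of Blum and Kalai [4] for universal portfolios. Shrunken copies of convex sets are also used in [7] to bound the local entropy of mixtures.

The work closest in method is that of Baraud [3], who combines pairwise total variation tests with exponential weights, so that prior mass takes the place of entropy. He obtains concentration bounds for a Bayes-like posterior, with constants that he notes are large. We put the exponential average inside the minimum distance criterion itself, where convexity alone preserves the factor 3. We have not seen this criterion elsewhere.

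## 2 Theoretical Results

We first define the estimator. We then prove one fact about the model and one about the sample, and combine them.

### 2.1 Notation

Write $\langle s,u\rangle=\int su$ for functions on $[0,1)^d$. The *bins* are the $b^d$ half-open cubes of side $1/b$ that partition $[0,1)^d$. Let $H$ be the standard histogram density of the sample, so that

$$\langle s,H\rangle=\frac1n\sum_{i=1}^n s(X_i)\qquad\text{whenever $s$ is constant on each bin.}\tag{4}$$

Let $\theta$ list the entries of $W$ and the bin weights of all the $f_{j,i}$, and let $q_\theta$ be the density (1). The vector $\theta$ has

$$m=|I|+dbk$$

entries, so $m=k+dbk$ for the multi-view model and $m=k^d+dbk$ for the Tucker model. It ranges over a product of simplices $\Theta\subset\mathbb R^m$, and $\mathcal R=\{q_\theta:\theta\in\Theta\}$ is compact. Let $\pi$ be the uniform probability distribution on $\Theta$, with volume measured in the affine hull of $\Theta$.

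Draw $\theta$ and $\theta'$ independently from $\pi$ and let

$$s=\operatorname{sign}(q_\theta-q_{\theta'}),$$

with $\operatorname{sign}0=0$. This random function is constant on each bin, so it has finitely many possible values. For a parameter $\lambda>0$ define

$$L(u)=\mathbb E_s\,e^{\lambda\langle s,u\rangle}\quad(u\in L^1),\qquad\qquad V_n\in\operatorname*{arg\,min}_{q\in\mathcal R}L(H-q).\tag{5}$$

The functional $L$ is continuous and convex. It is also even, because exchanging $\theta$ and $\theta'$ turns $s$ into $-s$. A minimizer in (5) exists by compactness. We fix one for each of the finitely many possible values of $H$, which makes $V_n$ a deterministic, measurable function of the sample. The symbols $P$ and $\mathbb E$ without a subscript refer to the sample.

### 2.2 Preliminary Results

The first lemma says that a random element of the model has a fair chance of landing near any given one. It is the only step in the proof of (2) that uses the form (1).

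**Lemma 2.1.** *For every $q\in\mathcal R$ and $0<\eta\le1$,*

$$\pi\{\theta:\|q_\theta-q\|\le\eta\}\ge\Big(\frac{\eta}{2(d+1)}\Big)^m.$$

*Proof.* Write $q=q_\alpha$ and $\delta=\eta/(2(d+1))$. By convexity, the shrunken copy $(1-\delta)\alpha+\delta\Theta$ lies in $\Theta$. Its measure is $\delta^{\dim\Theta}\ge\delta^m$. Every $\theta$ in this copy satisfies $\theta\ge(1-\delta)\alpha$ entrywise. Each term of (1) is a product of $d+1$ nonnegative factors, so $q_\theta\ge(1-\delta)^{d+1}q\ge(1-(d+1)\delta)\,q$ pointwise. Since both functions are densities,

$$\|q_\theta-q\|=2\int(q-q_\theta)_+\le2(d+1)\delta=\eta.\qquad\blacksquare$$

The second lemma is Hoeffding's exponential moment bound [9], averaged over $s$. We include the standard proof.

**Lemma 2.2.** *For every $p\in\mathcal D_d$ we have $\mathbb E\,L(H-p)\le e^{\lambda^2/(2n)}$.*

*Proof.* Fix $s$. Let $Y=s(X_1)$ and $\psi(t)=\log\mathbb E\,e^{t(Y-\mathbb EY)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $Y$ under an exponentially tilted law. This variance is at most 1 because $|Y|\le1$, so $\psi(t)\le t^2/2$. By (4) and independence,

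$$\mathbb E\,e^{\lambda\langle s,H-p\rangle}=e^{n\psi(\lambda/n)}\le e^{\lambda^2/(2n)}.$$

Now average over $s$. $\blacksquare$

### 2.3 Main Theoretical Results

The following theorem applies to both models and to all values of $n,d,b,k$.

**Theorem 2.1.** *For every $\lambda>0$, $0<\varepsilon\le2$ and $p\in\mathcal D_d$, the estimator (5) satisfies*

$$P\Big(\|V_n-p\|>3\min_{q\in\mathcal R}\|p-q\|+\varepsilon\Big)\le\Big(\frac{16(d+1)}{\varepsilon}\Big)^{2m}\exp\Big(\frac{\lambda^2}{2n}-\frac{\lambda\varepsilon}{4}\Big).\tag{6}$$

*In particular, if $n/m\to\infty$, then the estimator with $\lambda=\sqrt{mn}$ satisfies (2).*

*Proof.* Let $q\in\mathcal R$ be closest to $p$, and put $c=\big(\varepsilon/(16(d+1))\big)^{2m}$. Fix any sample, so that $V_n$ is a fixed element of $\mathcal R$.

By Lemma 2.1, with probability at least $c$ over $(\theta,\theta')$ we have both $\|q_\theta-V_n\|\le\varepsilon/8$ and $\|q_{\theta'}-q\|\le\varepsilon/8$. In that case, since $|s|\le1$ and $\langle s,q_\theta-q_{\theta'}\rangle=\|q_\theta-q_{\theta'}\|$,

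$$\langle s,V_n-q\rangle\ \ge\ \|q_\theta-q_{\theta'}\|-\frac\varepsilon4\ \ge\ \|V_n-q\|-\frac\varepsilon2 .$$

This gives the first inequality in the chain

$$\begin{aligned}
c\,e^{\lambda(\|V_n-q\|/2-\varepsilon/4)}
&\le L\Big(\frac{V_n-q}{2}\Big)\\
&\le\tfrac12L(H-V_n)+\tfrac12L(H-q)&&\text{($L$ is convex and even)}\\
&\le L(H-q)&&\text{(definition of $V_n$)}\\
&\le e^{\lambda\|p-q\|}\,L(H-p)&&(|s|\le1).
\end{aligned}$$

If $\|V_n-p\|>3\|p-q\|+\varepsilon$, then $\|V_n-q\|>2\|p-q\|+\varepsilon$ by the triangle inequality, and the chain forces $L(H-p)>c\,e^{\lambda\varepsilon/4}$. By Markov's inequality and Lemma 2.2, this has probability at most $c^{-1}e^{\lambda^2/(2n)-\lambda\varepsilon/4}$, which is (6).

For $\lambda=\sqrt{mn}$ the estimator does not depend on $\varepsilon$, and the right side of (6) equals

$$\exp\Big(m\Big[2\log\frac{16(d+1)}{\varepsilon}+\frac12-\frac\varepsilon4\sqrt{\frac nm}\,\Big]\Big).$$

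This does not involve $p$, and it tends to zero when $n/m\to\infty$. For $\varepsilon>2$ the event in (2) is empty. $\blacksquare$

Both of Vandermeulen's theorems are special cases.

**Corollary 2.1** ([13, Theorems 2.1 and 2.2])**.** *Fix $d$ and either model, and let $b,k\to\infty$ satisfy the corresponding condition in (3). Then there is an estimator $V_n\in\mathcal R$ satisfying (2).*

*Proof.* Once $b,k\ge3$, the number $m$ is at most $d$ times the corresponding denominator in (3). Hence $n/m\to\infty$. $\blacksquare$

This completes the proof of the main result. The two remaining statements sharpen the companion results of [13], and their full proofs are in the appendix. The first relaxes the bin rate $n/(b\log b)\to\infty$ to the one-dimensional rate $n/b\to\infty$.

**Corollary 2.2.** *Fix $d$ and either model. If $b$, $k$ and $n/m$ all tend to infinity, then the estimator with $\lambda=\sqrt{mn}$ satisfies $\|V_n-p\|\to0$ in probability for every $p\in\mathcal D_d$. Such a sequence $k$ exists whenever $b\to\infty$ and $n/b\to\infty$.*

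*Proof sketch.* A histogram on a fixed grid is a finite mixture of product densities, so the approximation error in (2) tends to zero. For the second claim, let $k$ grow like $(n/b)^{1/(2d)}$.

The second shows that the condition in Theorem 2.1 is exact. The lower bounds in [13, Theorems 2.3 and 2.4] exclude the case $n/m\to0$.

**Theorem 2.2.** *Fix $d\ge2$ and either model, and let $b\to\infty$ with $b\ge k$. An estimator $V_n\in\mathcal R$ satisfying (2) exists if and only if $n/m\to\infty$.*

*Proof sketch.* The model contains every histogram supported on a certain set of at least $m/(d+1)$ bins. A sample of size $O(m)$ leaves a constant fraction of the mass on such a set undetermined.

### 2.4 Discussion

The original argument uses five covering lemmas, a selection theorem and an asymptotic version of that theorem, and then transfers the guarantee from the cover back to the model. It imports three results: the selection theorem, a covering bound for the simplex, and an inequality for product measures. None of these steps or imports appears above, for three reasons.

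First, positivity does the geometric work. The pointwise bound $q_\theta\ge(1-\delta)^{d+1}q$ handles weights, marginals, products and mixtures in one line, whatever the set $I$ is.

Second, $L$ is an average, so its expectation can be bounded one test function at a time. No uniform deviation bound or union bound is needed.

Third, the estimator minimizes over the model itself. An estimator built on a cover depends on the mesh, which must be sent to zero slowly enough to serve every $\varepsilon$. Here $\varepsilon$ enters only in the analysis.

The bound is also quantitative. With $\lambda=n\varepsilon/4$, the probability in (6) is at most $\beta$ as soon as

$$n\ge\frac{32}{\varepsilon^2}\Big(2m\log\frac{16(d+1)}{\varepsilon}+\log\frac1\beta\Big).$$

Unlike the bound in [14, Proposition 2.1], this has no logarithm of $b$ or $k$. That gain comes from measuring volume in Lemma 2.1, and a sharper cover would give it too. As in [13], we make no claim that the estimator can be computed efficiently.

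## 3 Conclusion

The estimation theorem for multi-view and Tucker histograms follows from the volume of a shrunken product of simplices and the convexity of an exponential average. For fixed $d\ge2$ and $b\to\infty$ with $b\ge k$, its conclusion holds exactly when the number of samples per parameter tends to infinity. The proof of Theorem 2.1 uses the tensor structure only through Lemma 2.1, so it applies to any compact histogram model with a comparable volume bound.

## A Proofs Omitted from Main Text

Nothing in this appendix is used in the proof of Theorem 2.1 or Corollary 2.1.

*Proof of Corollary 2.2.* For the first claim, Theorem 2.1 reduces the task to showing that $\min_{q\in\mathcal R}\|p-q\|\to0$. We use two grids, as in [13].

Let $A_b$ replace a function by its average on each bin. This operator is a contraction on $L^1$, and $A_bg\to g$ for uniformly continuous $g$. By density, $A_bg\to g$ for every $g\in L^1$. Given $\varepsilon>0$, choose $B$ with $\|p-A_Bp\|<\varepsilon$. The density $A_Bp$ is a mixture of $B^d$ product densities, and $A_b$ maps a product density to a product of one-dimensional histograms. Hence $A_bA_Bp\in\mathcal H^k_{d,b}\subseteq\mathcal R$ once $k\ge B^d$. Since $A_bA_Bp\to A_Bp$ as $b\to\infty$, the approximation error is eventually below $\varepsilon$.

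For the second claim, take $k=\lfloor(n/b)^{1/(2d)}\rfloor$ for large $n$. Then $k\to\infty$ and $m\le(d+1)bk^d\le(d+1)\sqrt{nb}$, so $n/m\to\infty$. $\blacksquare$

*Proof of Theorem 2.2.* Sufficiency is Theorem 2.1. For necessity we combine the embeddings used in [13] with a standard argument about unobserved bins.

Every histogram supported on the $bk$ bins indexed by $\{1,\dots,b\}\times\{1,\dots,k\}\times\{1\}^{d-2}$ lies in $\mathcal H^k_{d,b}$, as one sees by conditioning on the second index. The Tucker class contains these histograms. It also contains every histogram supported on the $k^d$ bins indexed by $\{1,\dots,k\}^d$: take $f_{j,i}$ uniform on the $i$th interval. Put $a=bk$ for the multi-view model and $a=\max(bk,k^d)$ for the Tucker model. In both cases $a\ge m/(d+1)$, and $\mathcal R$ contains all histograms supported on some set of $a$ bins.

Form $r=\lfloor a/2\rfloor$ disjoint pairs of these bins. For large $n$ we have $r\ge2$ and $r\ge m/(3(d+1))$. Choose one bin from each pair by independent fair coins, and let $p\in\mathcal R$ be uniform on the chosen bins.

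The sample misses a given pair with probability $(1-1/r)^n$. The likelihood of such a sample does not depend on that pair's coin, so the coin remains fair given the sample. The two possible restrictions of $p$ to the pair are at $L^1$ distance $2/r$, so any estimator has conditional expected error at least $1/r$ on the pair. Summing over the pairs, with expectation taken over both the coins and the sample, gives

$$\mathbb E\|V_n-p\|\ge(1-1/r)^n\ge4^{-n/r}.$$

If $V_n$ satisfies (2), the left side tends to zero, because $p\in\mathcal R$ and $\|V_n-p\|\le2$. Therefore $n/r\to\infty$, and so $n/m\to\infty$. $\blacksquare$
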